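# Complex-Trace Limiting-Kernel Estimation: The Minimax Exponent for Experiments with Markovian Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized experiment on a dynamical system, each treatment changes the state that later units encounter. Two estimators of the long-run treatment effect apply to arbitrary state spaces. Differences-in-Q's exploits the weakness of this interference, but its bias does not vanish. Truncated importance sampling is consistent, but it ignores that weakness and converges very slowly when mixing is slow. We determine the best possible rate. For ergodicity coefficient $\rho$ and interference strength $\delta$, the minimax mean squared error after $T$ steps is $T^{-\theta^\star+o(1)}$, where $\theta^\star$ is the point at which a complex interpolation norm of the target policy equals one. Our estimator can be written as the limiting-kernel term of Ok et al., evaluated at a mixture of $n$-step returns with complex trace coefficients. It never looks at the state, and the matching lower bound holds even when the state is observed. For a deterministic target policy, it improves the exponent of importance sampling exactly when $\delta<\rho/2$.

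## 1 Introduction

Experiments on marketplaces and service systems usually randomize each arriving unit independently. The units share a state, such as an inventory or a queue, so treating one affects the outcomes of later ones. Farias et al. [5] call this *Markovian interference* and formulate it as off-policy evaluation in a Markov decision process (MDP). The data follow the randomization $\mu$, while the quantity of interest is the long-run average reward of another policy $\pi$, such as "always treat":

$$g^\pi\mathbf 1=\lim_{k\to\infty}(\mathcal P^\pi)^k r. \tag{1}$$

Here $\mathcal P^\pi$ is the transition operator of $\pi$ and $r$ is the mean reward. Parametric rates are attainable when value functions or stationary density ratios can be learned [11, 12]. This requires structure that a large or hidden state space need not have.

One approach that needs no such structure reweights the last $n$ actions by importance sampling (IS). Hu and Wager [8] prove a mean squared error (MSE) of order $T^{-2/(2+t_0\zeta)}$, where $t_0$ is the mixing time and $e^\zeta$ bounds the importance ratios. They also show that this rate is minimax under mixing and overlap alone. The exponent is close to zero for a slowly mixing system, however weak the interference is.

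A second approach uses the fact that a single treatment moves the law of the next state by at most $\delta$ in total variation. The Differences-in-Q's (DQ) estimator [5] expands (1) around $\mu$ and has bias of order $\delta^2$. Higher-order corrections [5, 18] and a truncated version for nonstationary systems [10] rest on the same expansion. At any fixed order, the bias does not shrink with $T$. Moreover, the lower bound of [5] concerns only unbiased estimators. To our knowledge, it has remained open how accurately the effect can be estimated as a function of mixing and interference.

In this paper, we settle this question at the level of the exponent, with an estimator that is

- (i) *state-free*, in that it uses only actions and outcomes, and
- (ii) *optimal*, up to a factor $T^{o(1)}$, among all estimators, including those that observe the state.

Our estimator can be written using the *limiting-kernel (LK) term* of Ok et al. [15]. They complete a truncated return by applying the limiting kernel of the behavior chain to the Bellman residual of the target policy. A second backup, which averages temporal-difference (TD) errors, estimates this term. Their purpose is to accelerate value learning. Without discounting, however, the LK term is itself an approximation of $g^\pi$. Evaluated at a non-conservative return it gives DQ, and evaluated at a conservative return it gives truncated IS. The problem thus becomes one of choosing the return. We show that an optimal choice is a mixture of returns with *complex* trace coefficients.

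Our contributions are the following.

- (i) **An LK estimator with complex traces.** We bound the bias and variance of a complex trace by two norms on $\mathbb C^{\mathbf A}$ and balance them by interpolation (Lemmas 3.1 and 3.2, Theorem 3.3).
- (ii) **A matching lower bound.** No estimator has a better exponent, for either a policy value or a treatment effect (Theorem 3.4, Corollary 3.5).
- (iii) **Explicit consequences.** We locate the threshold at which IS stops being optimal. For a balanced experiment, we determine the exponent in closed form up to a universal constant (Propositions 4.1 and 4.2).

Several tools come from other areas. Reducing the estimation of a linear functional to a two-point problem follows Donoho and Liu [4]. Complex analysis was used for a related erasure problem, population recovery, in [13, 16]. Our hard instance, like that of [8], hides recent actions in a state that occasionally resets. Concealing a state by random relabeling is a standard device in offline reinforcement learning [3, 6].

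Section 2 introduces the model, the LK term, and the interpolation norms. Section 3 presents the estimator and its optimality. Section 4 evaluates the exponent, and Section 5 discusses limitations. The proofs are collected in Appendix A.

**Notation.** We write $\mathbf 1$ for the all-ones function, $e_a$ for the point mass at $a$, and $\mathrm{TV}$ for the total variation distance, with values in $[0,1]$. For a random variable, $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. Logarithms are natural.

## 2 Preliminaries

### 2.1 Experiments with Markovian interference

Fix a finite action set $\mathbf A$, a behavior distribution $\mu$ on $\mathbf A$ with full support, and a target distribution $\pi\ne\mu$. An *instance* is an MDP with a finite state space of any size and an arbitrary initial distribution.

At time $t$, the action $A_t\sim\mu$ is drawn independently of the current state and the past. The outcome $Y_t\in[-1,1]$ and the next state $S_{t+1}$ are then drawn from a law that depends only on $(S_t,A_t)$. We denote the mean outcome by $r(s,a)$ and the transition kernel by $P(\cdot|s,a)$.

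For $0<\delta\le\rho<1$, let $\mathbf M(\rho,\delta)$ be the class of instances that satisfy

$$\mathrm{TV}\big(P(\cdot|s,a),P(\cdot|s',a')\big)\le\rho,\qquad \mathrm{TV}\big(P(\cdot|s,a),P(\cdot|s,a')\big)\le\delta \tag{2}$$

for all $s,s',a,a'$. The first condition bounds the usual span-contraction coefficient of the MDP [17, §6.6]. The second is the interference condition of [5].

Under (2), every policy has a unique stationary law, and $g^\pi$ does not depend on the initial state. The minimax risk is

$$R_T\triangleq\inf_{\hat g}\ \sup_{\mathbf M(\rho,\delta)}\mathbb E(\hat g-g^\pi)^2,$$

where $\hat g$ ranges over all functions of $(S_t,A_t,Y_t)_{t\le T}$.

### 2.2 The LK term

For $u\in\mathbb C^{\mathbf A}$, define

$$\mathcal P^uQ(s,a)\triangleq\sum_{s',a'}P(s'|s,a)\,u(a')\,Q(s',a'),\qquad Q_n^u\triangleq\sum_{k=0}^{n-1}(\mathcal P^u)^kr.$$

The operator $\mathcal P^u$ is the corrected transition operator of Munos et al. [14] with trace coefficient $c=u/\mu$, except that we allow $c$ to be complex. An unbiased estimate of $Q_n^u(S_t,A_t)$ is the return

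$$G_t^u\triangleq\sum_{k=0}^{n-1}\Big(\prod_{i=1}^k\frac{u(A_{t+i})}{\mu(A_{t+i})}\Big)Y_{t+k}. \tag{3}$$

Let $d$ be the stationary state distribution under $\mu$. The limiting kernel $\mathcal P^\mu_\infty=\lim_k(\mathcal P^\mu)^k$ maps $Q$ to the constant $\sum_{s,a}d(s)\mu(a)Q(s,a)$. The undiscounted LK term is therefore the scalar

$$U(Q)\triangleq\mathcal P_\infty^\mu(r+\mathcal P^\pi Q-Q)=g^\mu+D(Q),\qquad D(Q)\triangleq\sum_{s,a}d(s)\big(\pi(a)-\mu(a)\big)Q(s,a). \tag{4}$$

**Lemma 2.1 (Tail completion).** *For every $n\ge1$, we have $U(Q_n^\pi)=\mathcal P_\infty^\mu(\mathcal P^\pi)^nr$ and $|U(Q^\pi_n)-g^\pi|\le2\rho^n$.*

In words, $U(Q_n^\pi)$ keeps $n$ factors of (1) and replaces the rest by the limiting kernel of the behavior chain. This is the estimand of truncated IS [8]. The choice $Q=Q_n^\mu$ uses the non-conservative trace $c=1$ of [7] and gives the estimand of DQ as $n\to\infty$. The choice $Q=r$ gives the naive estimand that ignores interference.

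### 2.3 Interpolation norms

Let $\|\cdot\|_{\mathrm b}$ and $\|\cdot\|_{\mathrm v}$ be norms on a finite-dimensional complex space. Call a function *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic in its interior. Let $\Gamma_0$ and $\Gamma_1$ be the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1$. For $\theta\in(0,1)$, Calderón's norm [2] is

$$\|u\|_{[\theta]}\triangleq\inf\Big\{\max\Big(\sup_{\Gamma_0}\|F\|_{\mathrm b},\ \sup_{\Gamma_1}\|F\|_{\mathrm v}\Big):F\text{ admissible},\ F(\theta)=u\Big\}.$$

Requiring $F$ to decay at infinity gives the same norm, since $F$ can be multiplied by $e^{\varepsilon(z-\theta)^2}$.

Let $\omega_\theta$ be the harmonic measure of the strip at $\theta$. It gives mass $1-\theta$ to $\Gamma_0$ and mass $\theta$ to $\Gamma_1$. We use the following standard facts.

- **(C1)** Every admissible $F$ satisfies $F(\theta)=\int F\,d\omega_\theta$.
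- **(C2)** Every admissible $F$ satisfies $\log\|F(\theta)\|_{[\theta]}\le\int_{\Gamma_0}\log\|F\|_{\mathrm b}\,d\omega_\theta+\int_{\Gamma_1}\log\|F\|_{\mathrm v}\,d\omega_\theta$ [1, Lem. 4.3.2].
- **(C3)** The dual of $\|\cdot\|_{[\theta]}$ is the Calderón norm of the two dual norms [1, Cor. 4.5.2].
- **(C4)** For $u\neq0$, the map $\theta\mapsto\log\|u\|_{[\theta]}$ is convex, by reiteration [1, Thm. 4.6.1]. Since the two norms are equivalent, it tends to $\log\|u\|_{\mathrm b}$ at $0$ and to $\log\|u\|_{\mathrm v}$ at $1$.

## 3 Tail-completed estimators

### 3.1 Complex traces

From now on, the two norms on $\mathbb C^{\mathbf A}$ are

$$\|u\|_{\mathrm b}\triangleq(\rho-\delta)\Big|\sum_au(a)\Big|+\delta\sum_a|u(a)|,\qquad \|u\|_{\mathrm v}\triangleq\Big(\sum_a\frac{|u(a)|^2}{\mu(a)}\Big)^{1/2}. \tag{5}$$

We also put $\chi\triangleq\|\pi-\mu\|_{\mathrm v}$. The first norm bounds the contribution of a trace to the LK term.

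**Lemma 3.1 (Bias norm).** *For every instance in $\mathbf M(\rho,\delta)$, every $u\in\mathbb C^{\mathbf A}$, and every $k\ge0$,*
$$|D((\mathcal P^u)^kr)|\le2\|u\|_{\mathrm b}^k.$$

The second norm is the root mean square of the trace coefficient. It controls the sampling error through the next lemma.

**Lemma 3.2 (Estimating the LK).** *Let $X_t$ be a fixed complex function of $(A_i,Y_i)_{t\le i\le t+k}$, with $\mathbb E[|X_t|^2\mid S_t=s]\le B^2$ for all $s$. Put $\psi(s)=\mathbb E[X_t\mid S_t=s]$. Then, for every initial distribution,*
$$\Big\|\frac1N\sum_{t=1}^NX_t-\sum_sd(s)\psi(s)\Big\|_{L^2}\le B\sqrt{\frac{12(k+1)}{(1-\rho)N}}.$$

A trace with $\|u\|_{\mathrm b}<1$ thus has a contribution bounded uniformly in $n$, and a trace with $\|u\|_{\mathrm v}<1$ has a variance bounded uniformly in $n$. The IS trace has only the first property, because $\|\pi\|_{\mathrm b}=\rho$ and $\|\pi\|_{\mathrm v}=\sqrt{1+\chi^2}>1$. By (C4), there is a unique $\theta^\star\in(0,1)$ with

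$$\|\pi\|_{[\theta^\star]}=1. \tag{6}$$

Moreover, $\|\pi\|_{[\theta]}<1$ for $\theta<\theta^\star$, and $\|\pi\|_{[\theta]}>1$ for $\theta>\theta^\star$.

### 3.2 Estimation with a double backup

Fix $\theta\in(0,\theta^\star)$. By definition, there are $\lambda<1$ and an admissible $F$ with

$$F(\theta)=\pi,\qquad \sup_{\Gamma_0}\|F\|_{\mathrm b}\le\lambda,\qquad \sup_{\Gamma_1}\|F\|_{\mathrm v}\le\lambda. \tag{7}$$

By (C1), the IS return is the $\omega_\theta$-average of $T^{(z-\theta)/2}G_t^{F(z)}$. We discard the part of this average on $\Gamma_0$, which contributes little to the LK term. We keep the part on $\Gamma_1$, whose variance is controlled.

Set $n=\lceil\log T/(1-\rho)\rceil$, $N=T-n$, and $U_0=0$. For $t=1,\dots,N$, the *complex-trace LK (CTLK)* estimator performs the two backups

$$\textbf{CTLK}:\quad\begin{cases}G_t=\operatorname{Re}\displaystyle\int_{\Gamma_1}T^{(z-\theta)/2}\,G_t^{F(z)}\,d\omega_\theta(z),\\[2ex] U_t=U_{t-1}+\dfrac1t\Big(Y_t+\Big(\dfrac{\pi(A_t)}{\mu(A_t)}-1\Big)G_t-U_{t-1}\Big),\end{cases} \tag{8}$$

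and returns $\hat g=U_N$.

**Theorem 3.3 (Error of CTLK).** *Suppose that (7) holds and $T\ge2n\ge2$. For every instance in $\mathbf M(\rho,\delta)$,*
$$\mathbb E(\hat g-g^\pi)^2\le\frac{(9+5\chi)^2}{(1-\rho)(1-\lambda)^4}\,T^{-\theta}.$$

The weight of $Y_{t+k}$ in $G_t$ is real and depends only on how often each action occurs among $A_{t+1},\dots,A_{t+k}$. With two actions, these weights form a table of $O(n^2)$ numbers that does not depend on the data. Given the table, each step of (8) costs $O(n)$ operations, as does an ordinary $n$-step return.

### 3.3 Optimality

Our next result shows that the two norms in (5) lose nothing in the exponent.

**Theorem 3.4 (Lower bound).** *For every $\theta\in(\theta^\star,1)$, there is $c>0$, depending only on $(\theta,\rho,\delta,\mu,\pi)$, such that $R_T\ge c\,T^{-\theta}$ for all $T\ge1$.*

In the hard instance, the state is a record of recent actions. At each step the record is cleared with probability $1-\rho$, extended by a blank with probability $\rho-\delta$, and extended by the current action with probability $\delta$. The last two cases correspond to the two terms of $\|\cdot\|_{\mathrm b}$.

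**Corollary 3.5 (Minimax exponent).** *We have $R_T=O(T^{-\theta^\star}\log^4T)$ and*
$$\lim_{T\to\infty}\frac{\log(1/R_T)}{\log T}=\theta^\star.$$
*For distinct actions $a,a'$, the minimax exponent for the treatment effect $g^{e_a}-g^{e_{a'}}$ is the smaller of the exponents (6) for $\pi=e_a$ and $\pi=e_{a'}$. These statements also hold when the states are hidden.*

Since $\theta^\star<1$ for every $\delta>0$, arbitrarily weak interference already rules out a parametric rate that is uniform over state spaces.

## 4 Evaluation of the exponent

Section 3 reduced the statistical problem to the finite-dimensional norm in (6). We now compare $\theta^\star$ with the exponent of IS and bound it in closed form.

### 4.1 Comparison with importance sampling

For $\pi=e_{a^\star}$, put $t_0=1/\log(1/\rho)$ and $\zeta=\log(1/\mu(a^\star))$. The exponent of [8] is $\theta_{\mathrm{IS}}\triangleq2/(2+t_0\zeta)$.

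**Proposition 4.1 (Threshold).** *Let $\pi=e_{a^\star}$. If $\delta\ge\rho/2$, then $\theta^\star=\theta_{\mathrm{IS}}$. If $\delta<\rho/2$, then $\theta^\star>\theta_{\mathrm{IS}}$.*

Thus, below the threshold $\rho/2$, CTLK improves on the rate of [8] by a power of $T$.

### 4.2 Balanced experiments

Let $\mathbf A=\{-1,+1\}$, let $\mu$ be uniform, and let $\pi=e_{+1}$. By symmetry, $\theta^\star$ is also the exponent for the treatment effect. Define

$$J(p)\triangleq\frac{2(1-p)}{2-p},\qquad \Theta\triangleq\frac{\log\big(1+(1-\rho)/\delta\big)}{\log(1/\delta)}.$$

**Proposition 4.2 (Explicit bounds).** *In the balanced experiment, let $\delta\le\rho/2$ and $p\in(0,1)$.*

1. *If $\rho^p+\delta^p\le1$, then $\theta^\star\ge J(p)$.*
2. *If $(\rho-\delta)^p+\delta^p\ge1$, then $\theta^\star\le J(p)$.*
3. *We have $\Theta/10\le\theta^\star\le2\Theta/(1+\Theta)$. The ratio of $\theta^\star$ to this upper bound tends to one as $(1-\rho)/\delta\to\infty$.*

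The traces behind the first bound are explicit. With $\theta=J(p)$, they are
$$c_z(a)=\rho^{(z-\theta)/(2-\theta)}+a\,\delta^{(z-\theta)/(2-\theta)}.$$
Table 1 lists some consequences of the first two bounds.

| $\rho$ | $\delta$ | $\theta_{\mathrm{IS}}$ | interval containing $\theta^\star$ |
|---|---|---|---|
| 0.9 | $10^{-2}$ | 0.233 | $[0.56,\,0.59]$ |
| 0.99 | $10^{-3}$ | 0.028 | $[0.43,\,0.47]$ |
| 0.99 | $10^{-4}$ | 0.028 | $[0.60,\,0.62]$ |

*Table 1. MSE exponents in the balanced experiment. Larger is better.*

The third bound also covers $\delta\ge1-\rho$, where the usual geometric bound on the expansion behind DQ no longer converges. There, $\theta^\star$ is of order $(1-\rho)/(\delta\log(1/\delta))$, whereas $\theta_{\mathrm{IS}}$ is of order $1-\rho$.

## 5 Conclusion

DQ and truncated IS estimate the same LK term at two different returns. A mixture of complex-trace returns attains the minimax exponent for every level of mixing and interference, and observing the state does not improve this exponent.

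The result has several limitations. It determines the risk only up to a factor $T^{o(1)}$. CTLK needs upper bounds on $\rho$ and $\delta$, and the policies are assumed not to depend on the state. The lower bound uses a state space that grows with $T$, so it does not preclude faster rates for a fixed small MDP. Finally, we take the independent randomization as given. When the experimenter can hold an action fixed over long blocks, switchback designs achieve nearly parametric rates [9].

## Appendix A Technical proofs

### A.1 Notation and preliminaries

For a function $f$ of the state, put $P_af(s)=\sum_{s'}P(s'|s,a)f(s')$. For $u\in\mathbb C^{\mathbf A}$, put $M_u=\sum_au(a)P_a$ and $r_u=\sum_au(a)r(\cdot,a)$. Then $M_u$ maps constants to constants, and

$$\big((\mathcal P^u)^kr\big)(\cdot,a)=P_aM_u^{k-1}r_u,\qquad k\ge1. \tag{9}$$

By (2), any two rows of $M_\mu$ are within $\rho$ in total variation. Dobrushin's contraction inequality gives

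$$\mathrm{TV}\big(M_\mu^j(s,\cdot),d\big)\le\rho^j,\qquad j\ge0. \tag{10}$$

We also use the three-lines theorem: a scalar admissible $h$ satisfies $|h(\theta)|\le(\sup_{\Gamma_0}|h|)^{1-\theta}(\sup_{\Gamma_1}|h|)^\theta$.

### A.2 Proof of Lemma 2.1

Telescoping gives $r+\mathcal P^\pi Q_n^\pi-Q_n^\pi=(\mathcal P^\pi)^nr$, which proves the identity. By (2), $\mathcal P^\pi$ contracts the span of a real function by the factor $\rho$. Hence $(\mathcal P^\pi)^nr$ has span at most $2\rho^n$. The numbers $U(Q_n^\pi)$ and $g^\pi$ are averages of this function under the stationary laws of $\mu$ and $\pi$, respectively. They therefore differ by at most $2\rho^n$. ∎

### A.3 Proof of Lemma 3.1

**A decomposition.** Let $f$ be real with $\|f\|_\infty\le1$. We claim that

$$P_af=m\mathbf 1+v+w_a,\qquad\|v\|_\infty\le\rho-\delta,\qquad\|w_a\|_\infty\le\delta, \tag{11}$$

where all terms are real and $m$ and $v$ do not depend on $a$.

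Let $m$ be the midpoint of the range of $(s,a)\mapsto P_af(s)$, and put $q(s,a)=P_af(s)-m$. Let $\bar q(s)$ be the midpoint of the range of $q(s,\cdot)$. By (2), $|q(s,a)|\le\rho$ and $|q(s,a)-\bar q(s)|\le\delta$.

Let $v(s)$ be the projection of $\bar q(s)$ onto $[-(\rho-\delta),\rho-\delta]$, and put $w_a=q(\cdot,a)-v$. If $v(s)=\bar q(s)$, then $|w_a(s)|\le\delta$. If $\bar q(s)>\rho-\delta$, then
$$-\delta\le\bar q(s)-\delta-v(s)\le w_a(s)\le\rho-v(s)=\delta.$$
The remaining case is symmetric. This proves (11).

**Iteration.** For a complex function $f$ of the state, define the seminorm
$$[f]\triangleq\inf\Big\{\sum_{i\ge1}|\alpha_i|:\ f=\alpha_0\mathbf 1+\sum_{i\ge1}\alpha_if_i,\ \ \alpha_i\in\mathbb C,\ \ f_i\text{ real},\ \ \|f_i\|_\infty\le1\Big\},$$
where the sums are finite. For real $f$ with $\|f\|_\infty\le1$, (11) gives
$$M_uf=\Big(\sum_au(a)\Big)(m\mathbf 1+v)+\sum_au(a)w_a.$$
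Thus $[M_uf]\le\|u\|_{\mathrm b}$. Since $\pi-\mu$ sums to zero, we also get $\|M_{\pi-\mu}f\|_\infty\le2\delta$ and $M_{\pi-\mu}\mathbf 1=0$. By linearity, every complex $f$ satisfies
$$[M_uf]\le\|u\|_{\mathrm b}[f],\qquad\|M_{\pi-\mu}f\|_\infty\le2\delta[f].$$

Moreover, $[r_u]\le\sum_a|u(a)|\le\|u\|_{\mathrm b}/\delta$. For $k\ge1$, (9) now yields
$$|D((\mathcal P^u)^kr)|\le\|M_{\pi-\mu}M_u^{k-1}r_u\|_\infty\le2\|u\|_{\mathrm b}^k.$$
For $k=0$, the bound $|D(r)|\le2$ is immediate. ∎

### A.4 Proof of Lemma 3.2

Put $W_t=X_t-\sum_sd(s)\psi(s)$. Since $|\psi|\le B$, we have $\|W_t\|_{L^2}\le2B$.

The variable $W_t$ is determined by the history up to $S_{t+k+1}$. For $t'\ge t+k+1$, the Markov property and (10) bound the conditional mean of $W_{t'}$ given this history by $2B\rho^{t'-t-k-1}$ in modulus. Using Cauchy–Schwarz for the remaining pairs, we obtain
$$|\mathbb E\,W_t\overline{W_{t'}}|\le4B^2\rho^{\max(0,\,|t-t'|-k-1)}.$$
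For each $t$, the sum over $t'$ is at most
$$4B^2\Big(2k+1+\frac2{1-\rho}\Big)\le\frac{12B^2(k+1)}{1-\rho}.$$
Summing over $t$ and dividing by $N^2$ proves the claim. ∎

### A.5 Proof of Theorem 3.3

**Bias.** The map $u\mapsto D(Q_n^u)$ is a polynomial, so $z\mapsto T^{(z-\theta)/2}D(Q_n^{F(z)})$ is admissible. By (C1),
$$D(Q_n^\pi)=I_0+I_1,\qquad I_j\triangleq\int_{\Gamma_j}T^{(z-\theta)/2}D(Q_n^{F(z)})\,d\omega_\theta(z).$$
Lemma 3.1 and (7) give $|I_0|\le2T^{-\theta/2}/(1-\lambda)$. The number $D(Q_n^\pi)$ is real, and $\rho^n\le1/T$. Hence (4) and Lemma 2.1 imply

$$|g^\mu+\operatorname{Re}I_1-g^\pi|\le\frac2T+\frac{2T^{-\theta/2}}{1-\lambda}. \tag{12}$$

**Sampling error.** For $z\in\Gamma_1$ and $0\le k<n$, put
$$X_t^{z,k}=\Big(\frac{\pi(A_t)}{\mu(A_t)}-1\Big)\Big(\prod_{i=1}^k\frac{F(z)(A_{t+i})}{\mu(A_{t+i})}\Big)Y_{t+k}.$$
Then (8) reads
$$\hat g=\frac1N\sum_{t=1}^NY_t+\operatorname{Re}\int_{\Gamma_1}T^{(z-\theta)/2}\sum_{k<n}\frac1N\sum_{t=1}^NX_t^{z,k}\,d\omega_\theta(z).$$

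The actions $A_t,\dots,A_{t+k}$ are independent of each other and of $S_t$, and $|Y_{t+k}|\le1$. Hence Lemma 3.2 applies to $X_t^{z,k}$ with $B=\chi\lambda^k$, and the stationary mean is $D((\mathcal P^{F(z)})^kr)$. The lemma also applies to $Y_t$, with $B=1$, $k=0$, and stationary mean $g^\mu$.

We have $N\ge T/2$, $\sqrt{24}<5$, and $\sum_k\sqrt{k+1}\,\lambda^k\le(1-\lambda)^{-2}$. Minkowski's inequality therefore gives

$$\|\hat g-g^\mu-\operatorname{Re}I_1\|_{L^2}\le\frac5{\sqrt{(1-\rho)T}}\Big(1+\frac{\chi\,T^{(1-\theta)/2}}{(1-\lambda)^2}\Big). \tag{13}$$

The right-hand sides of (12) and (13) sum to at most $(9+5\chi)(1-\rho)^{-1/2}(1-\lambda)^{-2}T^{-\theta/2}$. ∎

### A.6 Proof of Theorem 3.4

For $f:\mathbf A^k\to\mathbb C$, write
$$L(f)=\mathbb E_{\pi^{\otimes k}}f,\qquad\|f\|_\mu=(\mathbb E_{\mu^{\otimes k}}|f|^2)^{1/2}.$$
Let $\|f\|_*$ be the least value of $\max_B\|h_B\|_\infty$ over all representations

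$$f(a_1,\dots,a_k)=\sum_{B\subseteq\{1,\dots,k\}}(\rho-\delta)^{k-|B|}\delta^{|B|}\,h_B\big((a_i)_{i\in B}\big). \tag{14}$$

This is a norm, and $\|f\|_\infty\le\rho^k\|f\|_*$. Taking real parts does not increase it, and a real $f$ has a real optimal representation. Under tensor products, $\|\cdot\|_*$ is submultiplicative, while $L$ and $\|\cdot\|_\mu$ are multiplicative.

For $k=1$, the supremum of $|\sum_au(a)f(a)|$ over $\|f\|_*\le1$ is $\|u\|_{\mathrm b}$, and its supremum over $\|f\|_\mu\le1$ is $\|u\|_{\mathrm v}$. Thus $\|\cdot\|_*$ and $\|\cdot\|_\mu$ are the duals of the norms in (5).

**Lemma A.1.** *If $\|\pi\|_{[\theta]}>1$, there are $k\geq1$ and a real $f$ on $\mathbf A^k$ with $L(f)>\|f\|_*^{1-\theta}\|f\|_\mu^\theta$.*

*Proof.* By (C3), there is an admissible $H$ with $\|H\|_*\le1$ on $\Gamma_0$, $\|H\|_\mu\le1$ on $\Gamma_1$, and $\Lambda\triangleq L(H(\theta))>1$. Fix $k$ and put $\Phi=H^{\otimes k}$. For $j\in\mathbb Z$ and $i\in\{0,1\}$, define
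$$\Phi_i^j=\int_{\Gamma_i}e^{j(z-\theta)}\Phi(z)\,d\omega_\theta(z).$$
By (C1), $\Phi_0^j+\Phi_1^j=\Phi(\theta)$. Also, $\|\Phi_0^j\|_*\le e^{-j\theta}$ and $\|\Phi_1^j\|_\mu\le e^{j(1-\theta)}$. Hence the real functions
$$f_j\triangleq\operatorname{Re}(\Phi_1^j-\Phi_1^{j-1})=\operatorname{Re}(\Phi_0^{j-1}-\Phi_0^j)$$
satisfy $\|f_j\|_*\le4e^{-j\theta}$ and $\|f_j\|_\mu\le4e^{j(1-\theta)}$.

Since $\Phi_0^j\to0$ as $j\to\infty$ and $\Phi_1^j\to0$ as $j\to-\infty$, the sum of the $f_j$ telescopes to $\operatorname{Re}\Phi(\theta)$. Thus $\sum_jL(f_j)=\Lambda^k$.

Suppose the lemma fails. Then $L(f_j)\le4$ for every $j$. In addition, $L(f_j)\le\|f_j\|_*$, and Cauchy–Schwarz gives $L(f_j)\le\|\pi\|_{\mathrm v}^k\|f_j\|_\mu$. Therefore
$$\Lambda^k\le4\sum_{j\ge0}e^{-j\theta}+4\sum_{j<0}\min\big\{1,\ \|\pi\|_{\mathrm v}^k\,e^{j(1-\theta)}\big\}=O(k).$$
This is impossible for large $k$, because $\Lambda>1$. ∎

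We now prove the theorem in five steps.

**(i) Scaling.** Take $f_0$ from Lemma A.1, normalized so that $\|f_0\|_*=1$. Then $\varepsilon\triangleq\|f_0\|_\mu\in(0,1)$ and $L(f_0)>\varepsilon^\theta$. Let $m\ge1$ be least with $\varepsilon^{2m}\le1/(2T)$. The function $f=f_0^{\otimes m}$, of $K=km$ actions, satisfies

$$\|f\|_*\le1,\qquad\|f\|_\mu^2\le\frac1{2T},\qquad L(f)^2\ge\Big(\frac{\varepsilon^2}{2T}\Big)^\theta. \tag{15}$$

Fix a real representation (14) of $f$ with $|h_B|\le1$, and an action $a^\star$ with $\pi(a^\star)>0$.

**(ii) Two instances.** The states are the words of length at most $K$ over $\mathbf A\cup\{\bot\}$, together with the initial state $\dagger$. At each time $t$, an independent coin $\xi_t$ shows *reset*, *erase*, or *record*, with probabilities $1-\rho$, $\rho-\delta$, and $\delta$. The transitions are as follows.

- On *reset*, the next state is the empty word.
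- Otherwise, a word of length less than $K$ is extended by $\bot$ on *erase* and by $A_t$ on *record*.
- In all remaining cases, the next state is $\dagger$.

Coupling two transitions through the same coin verifies (2).

Given the states and actions, the outcomes are independent signs with means $r(S_t,A_t)$. In the null instance, $r=0$. In the alternative, $r(w,a)=h_B((w_i)_{i\in B})$ if $a=a^\star$ and $w$ has length $K$, where $B$ is the set of positions with $w_i\ne\bot$. All other means are zero.

The state $S_t$ has length $K$ exactly when $t\ge K+2$, the coin $\xi_{t-K-1}$ is a reset, and none of $\xi_{t-K},\dots,\xi_{t-1}$ is a reset. Averaging over these coins gives, in the alternative and for $t\ge K+2$,

$$\mathbb E[r(S_t,A_t)\mid A]=(1-\rho)\,\mathbb 1\{A_t=a^\star\}\,f(A_{t-K},\dots,A_{t-1}), \tag{16}$$

where $A$ is the whole action sequence. The same formula holds when the actions are drawn from $\pi$. Hence $g^\pi$ equals $0$ in the null instance and $\Delta\triangleq(1-\rho)\pi(a^\star)L(f)$ in the alternative.

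**(iii) Actions and outcomes.** Under the null, the outcomes are uniform signs independent of $A$. The likelihood ratio of $(A_t,Y_t)_{t\le T}$ at outcome values $y$ is
$$\mathbb E\Big[\prod_{t\le T}\big(1+y_tr(S_t,A_t)\big)\,\Big|\,A\Big]=\sum_{I\subseteq\{1,\dots,T\}}m_I(A)\prod_{t\in I}y_t,$$
where $m_I(A)\triangleq\mathbb E[\prod_{t\in I}r(S_t,A_t)\mid A]$.

If $I$ contains a time below $K+2$, then $m_I=0$. The same holds if two elements of $I$ are at distance at most $K$, because their requirements on the coins conflict. Otherwise, the elements of $I$ involve disjoint sets of coins, so $m_I$ is the product of the expressions (16). The arguments of $f$ in these expressions are disjoint sets of actions. In all cases, $\mathbb E\,m_I^2\le\|f\|_\mu^{2|I|}$.

The products $\prod_{t\in I}Y_t$ are orthonormal under the null. The second moment of the likelihood ratio is therefore at most $(1+\|f\|_\mu^2)^T\le e^{1/2}$. Consequently, the two laws of $(A_t,Y_t)_{t\le T}$ are within $\frac12\sqrt{e^{1/2}-1}<0.41$ in total variation.

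**(iv) Observed states.** Attach to the state an index that is drawn afresh at every time, uniformly from $\{1,\dots,10T^2\}$. Then rename the enlarged states by a uniformly random permutation, chosen once. For every permutation, the resulting instance satisfies (2) and has the same $g^\pi$ as before.

The event that the $T$ indices are distinct has probability at least $0.95$ and is independent of the actions and outcomes. On this event, the observed names form a uniformly random sequence of distinct names, independent of the actions and outcomes, under either hypothesis. After averaging over the permutation, the two laws of $(S_t,A_t,Y_t)_{t\le T}$ are thus within $0.41+0.05<1/2$ in total variation.

**(v) Conclusion.** Every real $x$ satisfies $x^2+(x-\Delta)^2\ge\Delta^2/2$. Integrating against the minimum of the two laws shows that the two averaged risks of any estimator sum to at least $\Delta^2/4$. By (15),
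$$R_T\ge\frac{\Delta^2}8\ge\frac{(1-\rho)^2\pi(a^\star)^2}8\Big(\frac{\varepsilon^2}{2T}\Big)^\theta.\qquad∎$$

### A.7 Proof of Corollary 3.5

For large $T$, take $\theta=\theta^\star-1/\log T$. By (C4), $\|\pi\|_{[\theta]}\le\rho^{1-\theta/\theta^\star}$. Hence (7) holds with some $\lambda$ such that $1/(1-\lambda)=O(\log T)$. Theorem 3.3 gives $R_T=O(T^{-\theta^\star}\log^4T)$, and Theorem 3.4 then identifies the limit.

For the treatment effect, the difference of two CTLK estimators gives the upper bound. For the lower bound, apply the construction of Section A.6 with $\pi=e_a$ and $a^\star=a$. Then $g^{e_{a'}}=0$ in both instances, so the effect equals $g^{e_a}$. The same argument applies with $a$ and $a'$ exchanged.

Finally, CTLK does not use the states, and hiding them cannot decrease the minimax risk. ∎

### A.8 Proof of Proposition 4.1

Put $\theta=\theta_{\mathrm{IS}}$, so that $\rho^{1-\theta}e^{\theta\zeta/2}=1$. Applying (C2) to the constant function $\pi$ gives $\|\pi\|_{[\theta]}\le1$.

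**Case $\delta\ge\rho/2$.** The triangle inequality gives
$$\|u\|_{\mathrm b}\ge\rho|u(a^\star)|+(2\delta-\rho)\sum_{a\ne a^\star}|u(a)|\ge\rho|u(a^\star)|.$$
Also, $\|u\|_{\mathrm v}\ge e^{\zeta/2}|u(a^\star)|$. For any admissible $F$ with $F(\theta)=\pi$, apply the three-lines theorem to $z\mapsto F(z)(a^\star)$. This gives $\|\pi\|_{[\theta]}\ge\rho^{1-\theta}e^{\theta\zeta/2}=1$, so $\theta^\star=\theta$.

**Case $\delta<\rho/2$.** Fix $a'\ne a^\star$ and $v>0$ with $b\triangleq\rho-2\delta-\rho e^{-v\theta}>0$. For $\varepsilon\in(0,1)$, let
$$F(z)=e_{a^\star}+\varepsilon\big(e^{v(z-\theta)}-1\big)e_{a'}.$$
Then $F(\theta)=\pi$. On $\Gamma_0$,
$$\|F\|_{\mathrm b}\le(\rho-\delta)(1-\varepsilon+\varepsilon e^{-v\theta})+\delta(1+\varepsilon+\varepsilon e^{-v\theta})=\rho-\varepsilon b.$$
On $\Gamma_1$, we have $\|F\|_{\mathrm v}^2=e^\zeta+O(\varepsilon^2)$ uniformly. For small $\varepsilon$, (C2) gives $\|\pi\|_{[\theta]}<1$, so $\theta^\star>\theta$. ∎

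### A.9 Proof of Proposition 4.2

Write $u(\pm1)=(\alpha\pm\beta)/2$, so that $\pi$ corresponds to $\alpha=\beta=1$. Then
$$\|u\|_{\mathrm v}^2=|\alpha|^2+|\beta|^2,\qquad\|u\|_{\mathrm b}=(\rho-\delta)|\alpha|+\frac\delta2\big(|\alpha+\beta|+|\alpha-\beta|\big).$$
In particular,

$$(\rho-\delta)|\alpha|+\delta|\beta|\le\|u\|_{\mathrm b}\le\rho|\alpha|+\delta|\beta|. \tag{17}$$

**Part 1.** Put $\theta=J(p)$, which is equivalent to $p=J(\theta)$. The function $\ell(z)=(z-\theta)/(2-\theta)$ has real part $p-1$ on $\Gamma_0$ and $p/2$ on $\Gamma_1$. Define $F$ by $\alpha=\rho^{\ell}$ and $\beta=\delta^{\ell}$, so that $F(\theta)=\pi$. By (17), $\|F\|_{\mathrm b}\le\rho^p+\delta^p$ on $\Gamma_0$. On $\Gamma_1$, we have $\|F\|_{\mathrm v}^2=\rho^p+\delta^p$. Thus $\|\pi\|_{[\theta]}\le1$, and $\theta\le\theta^\star$.

**Part 2.** Put $\theta=J(p)$ and $W=(\rho-\delta)^p+\delta^p\ge1$. Now let $\ell(z)=1-z+pz/2$, so that $\ell(\theta)=p$. Let $F$, with coordinates $(\alpha,\beta)$, be admissible with $F(\theta)=\pi$ and boundary norms at most $C$. Consider
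$$h=\alpha(\rho-\delta)^{\ell}+\beta\delta^{\ell}.$$
By (17), $|h|\le C$ on $\Gamma_0$. By Cauchy–Schwarz, $|h|\le C\sqrt W$ on $\Gamma_1$. Since $h(\theta)=W$, the three-lines theorem gives $C\ge W^{1-\theta/2}\ge1$. Thus $\theta\ge\theta^\star$.

**Part 3.** Put $\eta=1-\rho$. Then $\Theta\in(0,1)$ and $\delta^{-\Theta}=1+\eta/\delta$.

*Upper bound.* For $p=1-\Theta$, we have $\delta^p=\delta+\eta$ and $(\rho-\delta)^p\ge\rho-\delta$. Part 2 gives $\theta^\star\le J(1-\Theta)=2\Theta/(1+\Theta)$.

*Limit.* Fix $c\in(0,1)$ and put $p=1-c\Theta$. Then $\rho^p\le1-(1-c)\eta$. Also, $\delta^p=\delta(1+\eta/\delta)^c\le(1-c)\eta$ once $\eta/\delta$ exceeds a threshold depending only on $c$. Part 1 then gives $\theta^\star\ge J(1-c\Theta)\ge2c\Theta/(1+\Theta)$. As $c$ is arbitrary, the ratio tends to one.

*Lower bound.* Put $\theta=\Theta/10$ and $w(z)=\delta^{z-\theta}$. Define $F$ by $\alpha=1$ and $\beta=1-(1-w)^2$, so that $F(\theta)=\pi$. Since $\|F\|_{\mathrm b}\le\rho+\delta|1-\beta|$, we have
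$$\log\|F\|_{\mathrm b}\le-\eta+\delta|1-w|^2.$$
By (C1) and the bound $|w|\le1$ on $\Gamma_1$, we get $\operatorname{Re}\int_{\Gamma_0}w\,d\omega_\theta\ge1-\theta$. Expanding the square yields
$$\int_{\Gamma_0}|1-w|^2d\omega_\theta\le(1-\theta)(\delta^{-2\theta}-1)\le(1-\theta)\frac\eta{5\delta},$$
where the last step uses $\delta^{-2\theta}=(1+\eta/\delta)^{1/5}$. Hence
$$\int_{\Gamma_0}\log\|F\|_{\mathrm b}\,d\omega_\theta\le-\tfrac45(1-\theta)\eta\le-0.72\,\eta.$$

On $\Gamma_1$, we have $|\beta|\le3\delta^{1-\theta}$, so $\log\|F\|_{\mathrm v}\le|\beta|^2/2\le4.5\,\delta$. Since $\delta\le1/2$, we also have $\theta\le\eta/(10\delta\log2)$. Hence
$$\int_{\Gamma_1}\log\|F\|_{\mathrm v}\,d\omega_\theta\le4.5\,\delta\theta\le0.65\,\eta.$$
By (C2), $\|\pi\|_{[\theta]}<1$, so $\theta^\star>\Theta/10$. ∎

## References

[1] J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.

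[2] A. P. Calderón. Intermediate spaces and interpolation, the complex method. *Studia Mathematica*, 24, 1964.

[3] J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

[4] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 19, 1991.

[5] V. F. Farias, A. A. Li, T. Peng, and A. Zheng. Markovian interference in experiments. *NeurIPS*, 2022.

[6] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

[7] A. Harutyunyan, M. G. Bellemare, T. Stepleton, and R. Munos. Q($\lambda$) with off-policy corrections. *ALT*, 2016.

[8] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 51, 2023.

[9] Y. Hu and S. Wager. Switchback experiments under geometric mixing. arXiv:2209.00197, 2022.

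[10] R. Johari, T. Peng, and W. Xing. Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv preprint, 2025.

[11] N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 70, 2022.

[12] Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

[13] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[14] R. Munos, T. Stepleton, A. Harutyunyan, and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.

[15] T. Ok, A. Sharifi Kolarijani, P. Mohajerin Esfahani, and M. A. Sharifi Kolarijani. Limiting-Kernel Q($\lambda$): Bridging short and long horizons. arXiv:2609.27741, 2026.

[16] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

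[17] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

[18] Y. Tang, M. Valko, and R. Munos. Taylor expansion policy optimization. *ICML*, 2020.
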